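\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Tr}{Tr}

\title{Pairwise Integrated Cumulants of Hawkes Processes:\\
No Fixed Order Identifies Every Network,\\ and Third-Order Matching Is NP-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The NPHC method estimates the matrix of integrated kernels of a multivariate Hawkes process from integrated cumulants of order at most three, each involving at most two nodes. We prove two worst-case limits of this approach. First, no fixed increase of the order removes its identifiability assumption. For every $k$, there are two stable networks on $O(k^2)$ nodes, with arbitrarily weak interactions, that share all pairwise integrated cumulants up to order $k$ and orient a causal cycle in opposite directions. For positive baselines, the order needed in dimension $d\ge9$ is finite but exceeds $\sqrt{2d-8}$. Second, given the exact statistics used by NPHC, it is NP-hard to find a Hawkes network that matches them. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm recovers all entries of the matrix within $10\%$, even when the matching network is known to be unique. In both constructions, third-order cumulants of three distinct nodes remove the difficulty.
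\end{abstract}

\section{Introduction}

Streams of timestamped events, such as orders in a market or posts on a social network, are often recorded in order to learn which sources trigger which others. A standard model is the Hawkes process \citep{hawkes1971}, a vector of $d$ counting processes with intensities
\[
\lambda^i_t=\mu^i+\sum_{j=1}^d\int_{-\infty}^{t}\phi^{ij}(t-s)\,dN^j_s ,
\]
where the kernels $\phi^{ij}$ are nonnegative and integrable. The matrix $G=[g^{ij}]$ of their integrals summarizes its causal structure. An event of node $j$ has on average $g^{ij}$ children at node $i$, and $j$ Granger-causes $i$ exactly when $g^{ij}>0$ \citep{eichler}.

\citet{achab} proposed to estimate $G$ without estimating the kernels. Their method, NPHC, fits the mean intensities $\Lambda^i$, the integrated covariances $C^{ij}$ and the integrated third cumulants of the form $K^{iij}$. These statistics are \emph{pairwise}: none involves three distinct nodes. With $n$ events per node, this restriction lowers the cost of computing them from $O(nd^3)$ to $O(nd^2)$.

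Their analysis leaves two questions open. Consistency is proved under the assumption that these statistics determine the network (their Assumption~1). Could this assumption be removed by adding pairwise cumulants of higher order, such as $K^{iiij}$ and $K^{iijj}$, whose number is still quadratic in $d$? Next, the total cost is $O(nd^2+N_{\mathrm{iter}}d^3)$, where $N_{\mathrm{iter}}$ counts gradient steps on a non-convex loss. Could a better optimizer be guaranteed to finish in polynomial time, at least when Assumption~1 holds?

Earlier work treats neighbouring questions. \citet{jovanovic} computed the cumulants of all orders. \citet{bacry} showed that the mean and the covariance \emph{as a function of the lag} determine the kernels. For $d=1$, the mean and the integrated variance suffice \citep{hardiman}, and minimax rates for the branching ratio under long memory are given by \citet{herrera}. The closest identification result that we know is due to \citet{jung}. They prove generic local identification from integrated cumulants up to order three, in dimensions two and three, for a model with a latent common signal. \citet{qiao} use cumulants of high order to orient edges in acyclic Poisson branching models. On the computational side, many problems on general tensors are NP-hard \citep{hillar}, but this says nothing about data constrained to be the cumulants of a Hawkes process.

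We answer both questions in the negative. For every order $k$, we attach to a directed cycle of length four a set of observed Poisson sources, tuned so that no pairwise cumulant of order at most $k$ changes when the cycle is reversed. We then encode any satisfiable Boolean circuit into statistics $(\Lambda^i,C^{ij},K^{iij})$ whose matching networks correspond one-to-one to the satisfying assignments. These are worst-case results about integrated statistics. They do not concern typical networks, or methods that use the lags between events.

Section~\ref{sec:main} introduces the cumulants and states the results. Section~\ref{sec:example} works out an example with six nodes. The proofs are in Section~\ref{sec:proofs}, and Section~\ref{sec:conclusion} concludes.

\section{The limits of pairwise cumulant matching}
\label{sec:main}

\subsection{Branching structure and integrated cumulants}

A \emph{network} is a pair $(\mu,G)$, where $\mu$ has positive entries and $G$ is a nonnegative matrix of spectral radius less than one. Any kernels with integrals $G$ then define a stationary Hawkes process, and nothing below depends on their shapes. We write $R=(I-G)^{-1}$, $\|G\|$ for the spectral norm, and $\odot$ for the entrywise product.

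The process is a Poisson superposition of clusters \citep{oakes}. Let $f_m(\theta)$, $\theta\in\R^d$, be the moment generating function of the vector of event counts in a cluster started at node $m$. Then
\begin{equation}\label{eq:gen}
\log f_m=\theta_m+\sum_{l}g^{lm}(f_l-1),
\qquad\text{and we set}\qquad
\psi(\theta)=\sum_m\mu^m\big(f_m(\theta)-1\big).
\end{equation}
The integrated cumulants are the moments of these counts weighted by the baselines \citep{jovanovic}, that is,
\[
K^{i_1\cdots i_k}=\partial_{\theta_{i_1}}\cdots\partial_{\theta_{i_k}}\psi(0).
\]
We call such a cumulant \emph{pairwise} if its indices take at most two values. The first three orders are $\Lambda=R\mu$, $C=R\diag(\Lambda)R^\top$ and
\begin{equation}\label{eq:K}
K^{ijl}=\sum_m\big(R^{im}R^{jm}C^{lm}+R^{im}C^{jm}R^{lm}+C^{im}R^{jm}R^{lm}-2\Lambda^mR^{im}R^{jm}R^{lm}\big),
\end{equation}
see \citet{achab}. We put $K^c=[K^{iij}]$ and call $(\Lambda,C,K^c)$ the \emph{NPHC statistics}. They are exactly the pairwise cumulants of order at most three. With exact statistics, the NPHC loss vanishes at a matrix $R$ if and only if it reproduces $C$ and $K^c$. Thus Assumption~1 of \citet{achab}, restricted to networks, says that no other network has the same NPHC statistics as the true one.

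\subsection{Identifiability: no fixed order is enough}

\begin{theorem}\label{thm:order}
Let $k\ge3$, $\delta>0$ and $d\ge4+k(k-1)/2$. There are two networks $(\mu,G_+)$ and $(\mu,G_-)$ on $d$ nodes, with $\|G_\pm\|<\delta$, such that:
\begin{enumerate}
\item on the first four nodes, the graph of $G_+$ is the cycle $1\to2\to3\to4\to1$ and the graph of $G_-$ is the reversed cycle;
\item all their pairwise integrated cumulants of order at most $k$ coincide;
\item for some node $m>4$, their cumulants $K^{12m}$ differ.
\end{enumerate}
\end{theorem}

All nodes are observed, and item~2 covers every pair. Any population criterion built from these cumulants therefore takes the same value at both networks, whatever its weighting. By item~3, the information is lost through the restriction to pairs.

The order $k$ cannot be infinite in Theorem~\ref{thm:order}, and the dimension must grow with it.

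\begin{theorem}\label{thm:all}
Let $i\ne j$. If two networks on $d$ nodes have the same integrated cumulants of all orders with indices in $\{i,j\}$, then they have the same entries $g^{ii},g^{ij},g^{ji},g^{jj}$. For each $d\ge2$, there is a least finite order $k(d)$ such that the pairwise cumulants of order at most $k(d)$ determine every network on $d$ nodes. For $d\ge9$,
\[
k(d)>\sqrt{2d-8}.
\]
\end{theorem}

\subsection{Complexity of the matching step}

We return to order three. Algorithms receive the NPHC statistics exactly, as rational numbers, so there is no sampling error.

\begin{theorem}\label{thm:hard}
There is a polynomial-time algorithm that maps a Boolean circuit to a dimension $d$ and to rational data $(\Lambda,C,K^c)$, with numerators and denominators bounded by a polynomial in $d$, such that the following holds whenever the circuit is satisfiable.
\begin{enumerate}
\item The networks with NPHC statistics $(\Lambda,C,K^c)$ are in bijection with the satisfying assignments. Each has $\|G\|\le1/2$ and is computable in polynomial time from its assignment.
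\item The assignment is computable in polynomial time from any matrix $\widehat G$ with $|\widehat g^{\,ij}-g^{ij}|\le g^{ij}/10$ for all $i,j$.
\end{enumerate}
\end{theorem}

We say that such a matrix $\widehat G$ is \emph{within $10\%$} of $G$.

\begin{corollary}\label{cor:hard}
\leavevmode
\begin{enumerate}
\item Given the NPHC statistics of a network, it is NP-hard to find a matrix within $10\%$ of the matrix of some network with these statistics.
\item Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm does so with probability at least $2/3$, even under the promise that exactly one network has these statistics.
\item Given a rational network, it is coNP-hard to decide whether it is the only network with its NPHC statistics.
\end{enumerate}
\end{corollary}

Item~2 applies to every algorithm that reads only the NPHC statistics, whatever its loss, starting point or optimizer. Item~3 says that Assumption~1, restricted to networks, is itself hard to check. The restriction to pairs is again responsible: on the instances of Theorem~\ref{thm:hard}, fewer than $d$ further entries of the third-order tensor reveal the network (Remark~\ref{rem:triple}).

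\section{A numerical example}
\label{sec:example}

For $k=3$, the mechanism of Theorem~\ref{thm:order} can be checked by hand. Take six nodes with baselines equal to one. Nodes $1$ to $4$ form a directed cycle with weights $1/2$. Node $5$ excites nodes $1$ and $3$, and node $6$ excites nodes $2$ and $4$, all with weight one. The spectral radius is $1/2$; unlike in the theorem, the norm is not small. For the orientation $1\to2\to3\to4\to1$, we have $\Lambda=(4,4,4,4,1,1)$ and
\begin{align*}
15R^{1\bullet}&=(16,2,4,8,20,10), & 15C^{1\bullet}&=(124,80,76,80,20,10),\\
15R^{2\bullet}&=(8,16,2,4,10,20), & 15C^{2\bullet}&=(80,124,80,76,10,20).
\end{align*}
By the symmetries described in Section~\ref{sec:proof-order}, only the pair $\{1,2\}$ needs to be compared. Equation~\eqref{eq:K} gives the values in Table~\ref{tab:example}.

\begin{table}[h]
\centering
\caption{Exact cumulants of the two six-node networks. Only the last one sees the orientation.}
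\label{tab:example}
\begin{tabular}{lcccc}
\toprule
Cycle & $C^{12}$ & $K^{112}$ & $K^{122}$ & $K^{125}$\\
\midrule
$1\to2\to3\to4\to1$ & $16/3$ & $3808/225$ & $3808/225$ & $424/225$\\
$1\to4\to3\to2\to1$ & $16/3$ & $3808/225$ & $3808/225$ & $376/225$\\
\bottomrule
\end{tabular}
\end{table}

\section{Technical details}
\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:order}}
\label{sec:proof-order}

We reduce the theorem to a linear system for the rates of the sources, and then show that this system has a positive solution.

\subsubsection*{The two networks}

Number the cycle nodes $1,\dots,4$ modulo $4$. For a small $a>0$, let $g_\pm^{i\pm1,i}=a$, and give each cycle node the baseline $a^2$. Add sources $m$ with baselines $w_m$ and no incoming edges. Source $m$ has a vector $\alpha_m\in(0,\infty)^2$, and in both networks
\[
g^{1m}=g^{3m}=a\alpha_{m,1},\qquad g^{2m}=g^{4m}=a\alpha_{m,2}.
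\]
All other entries vanish.

Each of the transpositions $(1\,3)$ and $(2\,4)$ exchanges the two networks. A pair of nodes is fixed pointwise by one of them unless it consists of an odd and an even cycle node. The transpositions carry each of these four remaining pairs to $\{1,2\}$. It is therefore enough to match the cumulants with indices in $\{1,2\}$.

Let $\theta$ be supported on $\{1,2\}$. For cycle nodes, put $\xi_i=a(e^{\theta_i}-1)$ and $y_i=a(f_i-1)$. Equation~\eqref{eq:gen} becomes
\begin{equation}\label{eq:cycle}
y_i=(a+\xi_i)e^{y_{i\pm1}}-a,\qquad \xi_3=\xi_4=0 .
\end{equation}
By the implicit function theorem, this system has a unique small solution. It is analytic in $(\xi_1,\xi_2,a)$ near the origin, including at $a=0$, and it vanishes when $\xi=0$. Set $\Phi_a^\pm(\xi)=(y_1+y_3,\,y_2+y_4)$. The functions $\psi$ of the two networks are $F\circ\Phi_a^\pm$, where
\begin{equation}\label{eq:F}
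F(u)=a(u_1+u_2)+\sum_m w_m\big(e^{\langle\alpha_m,u\rangle}-1\big).
\end{equation}

The two transpositions show that $\Phi_a^+=\Phi_a^-$ when $\xi_1\xi_2=0$. For any $F$ analytic at the origin, we may thus define $\cD_aF$ as the Taylor polynomial of degree $k-2$ of
\begin{equation}\label{eq:quotient}
\frac{F(\Phi_a^+(\xi))-F(\Phi_a^-(\xi))}{\xi_1\xi_2}.
\end{equation}
The operator $\cD_a$ is linear, is continuous in $a$, and depends only on the Taylor polynomial of degree $k$ of $F$. It takes values in the space $\mathcal P$ of polynomials of degree at most $k-2$ in two variables, which has dimension $k(k-1)/2$. Item~2 of the theorem holds as soon as the function \eqref{eq:F} satisfies $\cD_aF=0$.

\subsubsection*{A solution at $a=0$}

At $a=0$, Equation~\eqref{eq:cycle} gives
\[
\Phi_0^+(\xi)=(\xi_1e^{\xi_2},\,\xi_2),\qquad \Phi_0^-(\xi)=(\xi_1,\,\xi_2e^{\xi_1}).
\]
Both maps are $\xi+O(|\xi|^2)$, and their difference is $\xi_1\xi_2\big((1,-1)+O(|\xi|)\big)$. If $F$ is a homogeneous polynomial of degree $j\ge1$, the quotient \eqref{eq:quotient} is therefore
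\[
(\partial_1-\partial_2)F(\xi)+O(|\xi|^j).
\]
The operator $\partial_1-\partial_2$ maps the homogeneous polynomials of degree $j$ onto those of degree $j-1$. Solving degree by degree, we see that $\cD_0$ is onto $\mathcal P$.

For $F=2(u_1+u_2)$ the quotient is $\xi_2-\xi_1+O(|\xi|^2)$, and for $F=|u|^2/2$ it is $\xi_1-\xi_2+O(|\xi|^2)$. The linear terms cancel in the sum. Removing the higher terms degree by degree yields a polynomial
\[
P(u)=2(u_1+u_2)+\tfrac12|u|^2+O(|u|^3)\qquad\text{with}\qquad \cD_0P=0 .
\]
This means that $P\circ\Phi_0^+$ and $P\circ\Phi_0^-$ agree up to degree $k$. Hence $\cD_0e^{n^2P}=0$ for every $n$.

\subsubsection*{Positive rates}

The quadratic part of $P$ is positive definite, so $e^{n^2P}$ is close to a Gaussian moment generating function. We realize it by quadrature, a classical way of matching moments. Let $(x_m)$ be the product grid in $\R^2$ of the $(k+1)$-point Gauss--Hermite rule for the standard normal law. Its weights $\bar w_m$ are positive, and
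\[
\sum_m\bar w_me^{\langle x_m,v\rangle}=e^{|v|^2/2}+O(|v|^{k+1}).
\]
No nonzero polynomial of degree at most $k$ vanishes on a $(k+1)\times(k+1)$ product grid. By duality, the Taylor polynomials of degree $k$ of the functions $e^{\langle x_m,\cdot\rangle}$ span all polynomials of degree at most $k$.

As $n\to\infty$, each Taylor coefficient of $\exp\big(n^2P(v/n)-2n(v_1+v_2)\big)$ tends to that of $e^{|v|^2/2}$. For large $n$, this function therefore agrees up to degree $k$ with $\sum_mw^0_me^{\langle x_m,v\rangle}$, for some positive weights $w^0_m$ close to $\bar w_m$. Substituting $v=nu$ gives
\[
e^{n^2P(u)}=\sum_mw_m^0e^{\langle\alpha_m,u\rangle}+O(|u|^{k+1}),\qquad \alpha_m=2n^2(1,1)+nx_m .
\]
Fix $n$ so large that the vectors $\alpha_m$ are also positive.

Consider the linear map $L_aw=\sum_mw_m\cD_ae^{\langle\alpha_m,\cdot\rangle}$. We have $L_0w^0=0$. Moreover $L_0$ is onto $\mathcal P$, since $\cD_0$ is onto and the $\alpha_m$ again form a product grid. For small $a$, the map $L_a$ thus has a right inverse of bounded norm. The equation
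\[
L_aw=-a\,\cD_a(u_1+u_2)
\]
then has a solution that tends to $w^0$ as $a\to0$, and is positive for small $a$. This is the required equation $\cD_aF=0$.

By Carath\'eodory's theorem for cones, the same equation has a nonnegative solution with at most $\dim\mathcal P=k(k-1)/2$ nonzero entries. Keep only these sources, and add isolated Poisson nodes to reach dimension $d$. Since the $\alpha_m$ do not depend on $a$, we have $\|G_\pm\|=O(a)$. This proves the norm bound and items~1 and~2.

\subsubsection*{Three nodes see the orientation}

Write $\Phi_a^+-\Phi_a^-=\xi_1\xi_2(v_a+O(|\xi|))$, where $v_a\neq0$ for small $a$. For a source $m$, we have $\partial_{\theta_m}\psi=w_m\exp\langle\alpha_m,\Phi_a^\pm\rangle$ when $\theta$ is supported on $\{1,2\}$. The two values of $K^{12m}$ hence differ by $a^2w_m\langle\alpha_m,v_a\rangle$.

Suppose that all these differences vanish. The constant term of $\cD_aF=0$ shows that $(1,1)$ is also orthogonal to $v_a$. Then $F$ is a function of $u_1+u_2$ with nonzero derivative at the origin, and $\cD_aF=0$ forces $\cD_a(u_1+u_2)=0$. Since $k\ge3$, this fails at $a=0$, and hence for small $a$. This proves item~3. \qed

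\subsection{Proof of Theorem~\ref{thm:all}}

We use the following theorem of \citet{ax}. \emph{Let $u_1,\dots,u_r$ be complex formal power series in finitely many variables, without constant terms and linearly independent over $\mathbb Q$. Then the transcendence degree of $\mathbb C(u_1,\dots,u_r,e^{u_1},\dots,e^{u_r})$ over $\mathbb C$ is at least $r$ plus the rank of the Jacobian matrix of $(u_1,\dots,u_r)$.}

Restrict $\theta$ to the coordinates $i$ and $j$, and let $f_m$ and $f'_m$ be the series \eqref{eq:gen} of the two networks. Take a basis $u_1,\dots,u_r$ of the additive group generated by $\theta_i$, $\theta_j$ and all the $\log f_m$ and $\log f_m'$. Its Jacobian matrix has rank two. Each $f_m$ and $f'_m$ is a Laurent monomial in the $e^{u_s}$, so by \eqref{eq:gen} each $u_s$ lies in $\mathbb C(\theta_i,\theta_j,e^{u_1},\dots,e^{u_r})$. By Ax's theorem, these $r+2$ generators are algebraically independent. In particular, $\theta_i$, $\theta_j$ and the distinct series among $1,f_m,f'_m$ are linearly independent.

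We may therefore compare coefficients in \eqref{eq:gen}. The coefficient of $\theta_i$ in $\log f_m$ or $\log f'_m$ is one if $m=i$ and zero otherwise. So $f_i$ and $f_i'$ differ from $1$ and from all $f_m,f'_m$ with $m\ne i$. Since $\mu^i>0$, the identity $\psi=\psi'$ forces $f_i=f'_i$. The same statements hold for $j$. The coefficients of $f_i$ and $f_j$ in $\log f_i=\log f'_i$ and $\log f_j=\log f'_j$ now give the four entries. Thus all pairwise cumulants together determine $G$, and also $\mu=(I-G)\Lambda$.

With $y=f-1$, Equation~\eqref{eq:gen} reads $y=R^\top\big(\theta+y-\log(1+y)\big)$. By induction on the order, every cumulant is a polynomial in $(\mu,R)$. The differences between the pairwise cumulants of two networks are then polynomials in $(\mu,R,\mu',R')$. By Hilbert's basis theorem, finitely many of them generate the same ideal as all of them, so $k(d)$ is finite. The lower bound follows from Theorem~\ref{thm:order} with $k=\lfloor\sqrt{2d-8}\rfloor$. \qed

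\subsection{Proof of Theorem~\ref{thm:hard}}

We first encode the circuit in the signs of a matrix whose absolute values and Gram matrices are known. We then build networks whose NPHC statistics depend only on these quantities and on one reference sign. Finally, we show that no other network has the same statistics. In this subsection, matrix indices are subscripts, $J$ is an all-ones matrix, and $|\cdot|$ acts entrywise.

\subsubsection*{From circuits to signs}

We use exactly-one constraints, as in \citet{schaefer}. A \emph{clause} is a list of Boolean variables of which exactly one must be true. Assume that the circuit has AND and NOT gates and that every input feeds a gate. Introduce a variable for each wire. A gate $z=\neg x$ gives the clause $(x,z)$. A gate $z=x\wedge y$ gives three new variables and the clauses
\[
(z_{00},z_{01},z_{10},z),\qquad(x,z_{00},z_{01}),\qquad(y,z_{00},z_{10}).
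\]
The output $z$ gives the clause $(z)$. The solutions of this system are in bijection with the satisfying assignments.

Pad each clause to length eight with the symbol \emph{false}, and index its positions by $(\mathbb Z/2)^3$. Let $\Omega$ be the set of all positions in all clauses, and fix a padding position $o$. Two distinct positions are \emph{tied} if they carry the same symbol. Call $s\in\{\pm1\}^\Omega$ \emph{admissible} if $s_p=s_q$ for tied positions and the sum of $s$ over each clause is $\pm6$. We read $-1$ as true. Every clause has at least four padding positions, so the admissible $s$ with $s_o=1$ are in bijection with the satisfying assignments.

Let $U$ be the matrix with columns indexed by $\Omega$ and with the following rows:
\begin{itemize}
\item the unit vectors $e_p$, for $p\in\Omega$;
\item the vectors $e_p+e_q$ and $e_p-e_q$, for each tied pair;
\item the eight characters of $(\mathbb Z/2)^3$ on each clause, extended by zero.
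\end{itemize}
If there are $n_0$ such rows, append $20n_0$ zero rows and put $n=21n_0$. Define the symmetric matrix
\[
Y(s)=U\diag(s)U^\top .
\]
Since $U^\top U$ is diagonal, $Y(s)^2=(UU^\top)^2$ for all $s$.

For admissible $s$, the matrix $|Y(s)|$ does not depend on $s$ either. Its entry between $e_p$ and a row $u$ is $|u_p|$. Its entry between $e_p\pm e_q$ and $u$ is $|u_p\pm u_q|$. Its entry between two characters is $0$ if their clauses differ, $6$ if they are the same row, and $2$ otherwise. Let $W$ be the matrix defined by these rules, with zeros in the appended rows and columns.

\begin{lemma}\label{lem:sign}
If $|Y'|=W$ and $Y'Y'^\top=Y'^\top Y'=(UU^\top)^2$, then $Y'=Y(s')$ for an admissible $s'$.
\end{lemma}

\begin{proof}
The ranges of $Y'$ and $Y'^\top$ lie in that of $U$, so $Y'=UHU^\top$ for some $H$. The rows and columns $e_p$ give $|H|=I$, so $H=\diag(s')$ for a sign vector $s'$. The diagonal entries at $e_p+e_q$ and at the trivial characters show that $s'$ is admissible.
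\end{proof}

We also need a matrix $\widetilde W$ that vanishes where $W\neq0$ and has entries in $\{1,2,3\}$ elsewhere. We require each of the first $n_0$ rows and columns of $W+\widetilde W$ to have squared norm $\nu_0=n+35n_0+14$, except the \emph{row} $e_o$, which has squared norm $\nu_0+1$. To build it, start with ones in all free entries. Each deficit then lies between $14$ and $35n_0+15$, so it is a sum of at most $20n_0$ terms equal to $3$ or $8$. Fill it by raising entries in the appended columns, respectively rows, from $1$ to $2$ or $3$.

\subsubsection*{The networks}

The nodes are the pairs $x=(i,\omega)$ with $1\le i\le2n$ and $\omega\in\{\pm1\}^3$, so $d=16n$. Those with $i\le n$ form the left side, and the others form the right side. For a character $\chi$ of $\{\pm1\}^3$ and a $2n\times2n$ matrix $H$, let $H[\chi]$ be the $d\times d$ matrix with entries $H_{ii'}\chi(\omega)\chi(\omega')$. We say that it has \emph{type} $\chi$. Entrywise products multiply types, and the matrix product of two different types is zero. The matrix $J$ has type $1$. For admissible $s$, put
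\[
X=X(s)=\begin{pmatrix}0&Y(s)\\-Y(s)&0\end{pmatrix}[\omega_1],\quad
V=\begin{pmatrix}0&\widetilde W\\\widetilde W^\top&0\end{pmatrix}[\omega_2],\quad
S=\begin{pmatrix}J&0\\0&J\end{pmatrix}[\omega_3],
\]
and set $Z=V+S$ and $N=XX^\top=-X^2$. Let $\cE$ be the support of $X$. The construction gives the following facts.
\begin{itemize}
\item The set $\cE$ and the matrices $X\odot X$ and $N$ do not depend on $s$.
\item We have $Z_{xx}=1$. For $x\neq y$, exactly one of the integers $X_{xy}$ and $Z_{xy}$ is nonzero.
\item The matrices $Z^2=V^2+S^2$ and $N$ vanish between opposite sides, and hence on $\cE$.
\item Let $\nu_x=(Z^2+N)_{xx}$ and $\nu=8(\nu_0+n)$. Call the eight left nodes with index $e_o$ \emph{marked}. They have $\nu_x=\nu+8$. Every other node has $\nu_x=\nu$ or a zero row in $X$.
\item Keeping only the marked rows of $X$ gives a matrix $s_oX_o$, where $X_o\ne0$ does not depend on $s$.
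\end{itemize}

Let $\gamma$ be a large absolute integer constant, and set
\[
\varepsilon=d^{-\gamma},\quad t=\frac{\varepsilon}{\nu-2-\varepsilon+\varepsilon^2},\quad
\rho=1-(1+\varepsilon)t,\quad b=7+\frac1{500d},\quad\beta=bt .
\]
These rational numbers satisfy
\begin{equation}\label{eq:conic}
\rho-\rho^2+(2-3\rho)t=\nu t^2 .
\end{equation}
Below, $O(u)$ denotes a number, or a matrix with entries, bounded by $d^{\gamma_0}|u|$ for an absolute constant $\gamma_0$ that does not depend on $\gamma$. Taking $\gamma$ large therefore makes each of the finitely many $O(t)$ terms below smaller than any prescribed negative power of $d$. Note that $\varepsilon=O(t)$.

Define
\[
A=\rho I+\beta J+tZ,\qquad R(s)=A+tX(s),\qquad G(s)=I-R(s)^{-1}.
\]
With $B=bJ+Z-I$, both $R(s)-I$ and $G(s)$ equal $t(B+X)+O(t^2)$. The entries of $B+X$ lie in $[1,14]$, so $G(s)$ is positive and $\|G(s)\|\le1/2$. All row sums of $R(s)$ equal $\rho+d\beta$. The baselines $\mu^x=1/(\rho+d\beta)$ thus define a network whose mean intensities all equal one.

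\subsubsection*{Their statistics}

Since $AX=XA=\rho X$, the integrated covariance is
\begin{equation}\label{eq:C}
C=\rho^2I+cJ+2\rho tZ+t^2(Z^2+N),\qquad c=2\rho\beta+d\beta^2 .
\end{equation}
For unit mean intensities, Equation~\eqref{eq:K} reads
\begin{equation}\label{eq:Kc}
K^c=(R\odot R)(C-2R^\top)+2(R\odot C)R^\top .
\end{equation}
On $\cE$, the entries of $A$ equal $\beta$ and those of $C$ equal $c$. Hence
\[
R\odot R=A\odot A+t^2X\odot X+2\beta tX,\qquad R\odot C=A\odot C+ctX .
\]
Also $(X\odot X)X=0$ by type. Substituting in \eqref{eq:Kc} gives
\begin{equation}\label{eq:split}
K^c=K_0+2t\Big\{\big(A\odot(A-C)\big)X+\beta(\rho^2-2\rho)X+\beta t^2XN+c\rho X\Big\},
\end{equation}
where
\[
K_0=(A\odot A+t^2X\odot X)(C-2A)+2(A\odot C)A+(2c-4\beta)t^2N
\]
does not depend on $s$.

Write $A=\rho I+A_0$ and $A-C=(\rho-\rho^2)I+A_1$, with
\[
A_0=\beta J+tZ,\qquad A_1=(\beta-c)J+(1-2\rho)tZ-t^2(Z^2+N).
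\]
The only term of type $\omega_1$ in $A_0\odot A_1$ is $-\beta t^2N$. Thus $(A_0\odot A_1)X=-\beta t^2NX$, which cancels $\beta t^2XN$. What remains inside the braces in \eqref{eq:split} is $X$ with row $x$ multiplied by
\begin{align*}
&(\rho-\rho^2)(\rho+\beta+t)+\rho\big(\beta-c+(1-2\rho)t-t^2\nu_x\big)+\beta(\rho^2-2\rho)+c\rho\\
&\qquad=\rho\big(\rho-\rho^2+(2-3\rho)t-t^2\nu_x\big)=\rho t^2(\nu-\nu_x),
\end{align*}
by \eqref{eq:conic}. For every admissible $s$, we conclude that
\begin{equation}\label{eq:data}
K^c=K_0-16\rho t^3s_oX_o .
\end{equation}

The reduction outputs unit mean intensities, the matrix \eqref{eq:C}, and the matrix \eqref{eq:data} with $s_o=1$. These are computed from $U$, $W$ and $\widetilde W$, without knowing any admissible $s$. Their entries are polynomials of bounded degree in $\rho,\beta,t$ with polynomially bounded integer coefficients, which gives the claim on their size. Distinct satisfying assignments give distinct networks with these statistics.

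\subsubsection*{Proof that there is no other network}

Fix an admissible $s$ with $s_o=1$, and write $R(s)=I+\Psi$. Let $I+\Psi'$ be the matrix $R$ of any network with the same statistics. Then $\Psi'$ is nonnegative and $\Psi'+\Psi'^\top+\Psi'\Psi'^\top=C-I=O(t)$. Hence $\Psi'=O(t)$.

\paragraph{Step 1: two exact identities.}
Put $\Sigma=(C-I)/2=tB+O(t^2)$ and $P=\Psi\Psi^\top$. For $x\ne y$, put $p_{xy}=\Psi_{yx}-\Sigma_{xx}$. Expanding \eqref{eq:Kc} gives
\[
K^c_{xy}=C_{xy}+2C_{xy}(\Psi_{xx}+\Psi_{xy})-\Psi_{xy}^2+2(\Psi_{xx}+P_{xx})\Psi_{yx}+E_{xy},
\]
where $E=(\Psi\odot\Psi)(\Psi-\Psi^\top+P)+4(\Psi\odot\Sigma)\Psi^\top$. Substitute $\Psi_{xy}=C_{xy}-\Psi_{yx}-P_{xy}$ and $\Psi_{xx}=\Sigma_{xx}-P_{xx}/2$ to obtain
\begin{align}
K^c_{xy}&=C_{xy}+(C_{xy}+\Sigma_{xx})^2-p_{xy}^2+T_{xy},\label{eq:exact}\\
T_{xy}&=(\Psi_{yx}-2\Sigma_{xy})P_{xx}-2\Psi_{yx}P_{xy}-P_{xy}^2+E_{xy}.\label{eq:T}
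\end{align}
Every term of $T_{xy}$ has degree at least three in $(\Psi,\Sigma)$. The same formulas hold for $\Psi'$. Writing $\Delta$ for a primed quantity minus the unprimed one, we get
\begin{equation}\label{eq:two}
\Delta(p_{xy}^2)=\Delta T_{xy},\qquad\Delta p_{xy}+\Delta p_{yx}=-\Delta P_{xy}.
\end{equation}

\paragraph{Step 2: to first order, only signs can change.}
We have $p_{xy}=t(Z_{xy}-X_{xy})+O(t^2)$, so $|p_{xy}|\ge t/2$. Since $\Delta T=O(t^3)$, the first identity in \eqref{eq:two} gives $p'_{xy}=\pm p_{xy}+O(t^2)$. The second gives $p'_{xy}+p'_{yx}=2tZ_{xy}+O(t^2)$. Thus the signs for $(x,y)$ and $(y,x)$ are both positive outside $\cE$, and are equal on $\cE$. Also $\Psi'_{xx}=\Sigma_{xx}+O(t^2)$. It follows that
\begin{equation}\label{eq:close}
\Psi'=t(B+X')+O(t^2)
\end{equation}
for an antisymmetric integer matrix $X'$ with $|X'|=|X|$.

\paragraph{Step 3: the signs are admissible.}
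Let $x\ne y$ be on the same side. Then $p_{xy},p_{yx},p'_{xy},p'_{yx}$ all equal $tS_{xy}+O(t^2)$. Adding the first identity in \eqref{eq:two} for $(x,y)$ and $(y,x)$, and using the second, yields
\begin{equation}\label{eq:compat}
2tS_{xy}\,\Delta P_{xy}+\Delta T_{xy}+\Delta T_{yx}=O(t^4).
\end{equation}

We compute the terms of order $t^3$. Let $r$ be the vector of row sums of $X'$, and put
\[
M=X'X'^\top-XX^\top,\qquad \Gamma=X'V-VX',\qquad Q'=(B+X')(B-X').
\]
The matrices $M$ and $\Gamma$ are symmetric, and they vanish on the diagonal and between opposite sides. Insert \eqref{eq:close} in \eqref{eq:T}. Since $B\odot X'=bX'$, we find, up to $O(t)$,
\[
t^{-3}T'_{xy}=-(b+S_{xy})(Q'_{xx}+2Q'_{xy})+\big[4(B\odot B)B+2(X\odot X-B\odot B)X'+4bX'B\big]_{xy}.
\]
Between opposite sides, $B$ coincides with $bJ+V$. Therefore
\begin{align*}
(X'B)_{xy}&=br_x+(X'V)_{xy},\\
\big((B\odot B)X'\big)_{xy}&=-b^2r_y+2b(VX')_{xy}+\big((V\odot V)X'\big)_{xy}.
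\end{align*}
The same computation applies to $X$, whose row sums vanish and which satisfies $XV=VX=0$. In particular,
\[
\Delta Q_{xy}=b(r_x+r_y)+M_{xy}+\Gamma_{xy},\qquad\Delta Q_{xx}=2br_x .
\]
Up to $O(t)$ and an integer, the left side of \eqref{eq:compat} divided by $t^3$ is thus
\[
-(4b+2S_{xy})\Delta Q_{xy}-2b(b+S_{xy})(r_x+r_y)+6b^2(r_x+r_y)+8b\Gamma_{xy}.
\]
The terms in $b^2$ cancel. We obtain $c_1b+c_0=O(t)$ with integers $c_0$ and
\[
c_1=-4\big(M_{xy}-\Gamma_{xy}+S_{xy}(r_x+r_y)\big).
\]
The entries of $X$ and $X'$ are bounded by $6$ and those of $V$ by $3$, so $|c_1|\le4(72+36+12)d<500d$. If $c_1\ne0$, the choice of $b$ gives $|c_1b+c_0|\ge1/(500d)$, a contradiction. Hence $c_1=0$.

With $D=\diag(r)$, and accounting for the diagonal, we have proved
\begin{equation}\label{eq:matrix}
M-\Gamma+DS+SD=2D .
\end{equation}
Let $\Pi=\frac18I_{2n}[\omega_1]$. This is an orthogonal projection which fixes $X$ and annihilates $V$ and $S$ on both sides. Multiplying \eqref{eq:matrix} by $\Pi$ and taking traces gives $\Tr(\Pi M)=\frac14\sum_xr_x$, which is zero because $X'$ is antisymmetric. In Frobenius norm, this says
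\[
\|\Pi X'\|_F=\|X\|_F=\|X'\|_F .
\]
So $X'=\Pi X'$, and by antisymmetry $X'=\Pi X'\Pi$. Thus $X'$ has type $\omega_1$. Consequently $r=0$ and $\Gamma=0$, and \eqref{eq:matrix} gives $M=0$. Lemma~\ref{lem:sign} now shows that $X'=X(s')$ for an admissible $s'$.

\paragraph{Step 4: the error term vanishes.}
We now compare $\Psi'$ with $\Psi''=R(s')-I$. Let $\eta$ be the largest entry of $|\Psi'-\Psi''|$. By \eqref{eq:close}, $\eta=O(t^2)$. Both networks have covariance $C$, so
\begin{equation}\label{eq:sym}
(\Psi'-\Psi'')+(\Psi'-\Psi'')^\top=O(t\eta).
\end{equation}
By \eqref{eq:data}, their matrices $K^c$ can differ only in entries whose row is on the left side and whose column is on the right side. Every pair of distinct nodes can therefore be ordered as $(x,y)$ so that the two values of $K^c_{xy}$ agree. For this order, \eqref{eq:exact} gives
\[
(p'_{xy}-p''_{xy})(p'_{xy}+p''_{xy})=T'_{xy}-T''_{xy}=O(t^2\eta).
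\]
Since $|p'_{xy}+p''_{xy}|\ge t$, we get $\Psi'_{yx}-\Psi''_{yx}=O(t\eta)$. Equation~\eqref{eq:sym} extends this bound to the transposed entry and to the diagonal. Hence $\eta=O(t\eta)$, which forces $\eta=0$. The network is therefore the one built from $s'$, and \eqref{eq:data} gives $s'_o=1$. This proves item~1.

\subsubsection*{Reading the assignment}

For $p\in\Omega$, let $x$ and $y$ be a left and a right node with index $e_p$ and the same $\omega$. Then $G(s)_{xy}=t(b+s_p)+O(t^2)$. Any approximation within $10\%$ is larger than $7t$ if $s_p=1$, and smaller than $7t$ if $s_p=-1$. This proves item~2. \qed

\begin{remark}\label{rem:triple}
For three distinct nodes, Equation~\eqref{eq:K} gives
\[
K^{xyz}=\sum_{\mathrm{cyclic}}\big(C_{xy}C_{xz}-\Psi_{xy}\Psi_{xz}\big)+O(t^3).
\]
Take $x,y$ as in the last paragraph. Let $z$ be a left node with an appended index, with the same $\omega_3$ as $x$ and the opposite $\omega_2$. Then $Z_{xz}-Z_{yz}\ge2$, and $K^{xyz}$ equals a known quantity minus $t^2s_p(Z_{xz}-Z_{yz})$, up to $O(t^3)$. A single entry of the full tensor thus reveals $s_p$.
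\end{remark}

\subsection{Proof of Corollary~\ref{cor:hard}}

Given a circuit, run the supposed algorithm on the data of Theorem~\ref{thm:hard}, and stop it at its polynomial time bound. Read an assignment from its output and test it. If the circuit is satisfiable, the test succeeds; otherwise it cannot. This proves item~1.

If the circuit has exactly one satisfying assignment, the promise of item~2 holds. By the theorem of \citet{valiant}, a randomized polynomial-time algorithm that finds the satisfying assignment of every such circuit implies $\mathrm{NP}=\mathrm{RP}$. This proves item~2.

For item~3, given a circuit $\varphi(x)$, add an input $z$ and form $(z\wedge\varphi(x))\vee(\neg z\wedge[x=0])$. Compute the network of its known solution $(z,x)=(0,0)$. This network is the only one with its NPHC statistics if and only if $\varphi$ is unsatisfiable. \qed

\section{Conclusion}
\label{sec:conclusion}

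Restricting integrated cumulants to pairs of nodes keeps their number quadratic, and it has two costs in the worst case. No order independent of the dimension identifies every network, even under weak interactions. At the order used by NPHC, recovering an identified network in polynomial time would imply $\mathrm{NP}=\mathrm{RP}$. A general guarantee for this type of method therefore needs further assumptions on the network, cumulants of more than two nodes, or information about lags. We have not determined the exact growth of $k(d)$, nor the complexity of pairwise matching at orders above three.

\end{document}
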